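# The Average Number of Basis Updates along the Central Path of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basis preconditioner for the interior point method has to be updated as the scaling factors change. We count the updates over the entire central path of a linear program with $m$ equations, $n$ variables and arbitrary real data. The counts are averaged over those choices of signs for the variables for which the path exists. Let $\nu=\min\{m,n-m\}$. A randomized rule of polynomial cost keeps the condition number at $O(m(n-m))$ and uses $O(\nu)$ bases on average. For condition number $O(\nu^2m(n-m))$ there is a sequence of bases with at most $2\pi\nu$ column exchanges on average, although we give no efficient method to find it. The linear order is optimal, and without averaging exponentially many updates can be necessary. The same analysis bounds the average Sonnevend curvature of the central path by $22\,n^{1/4}\nu$.

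## 1 Introduction

An interior point method for a linear program (LP) with $m\times n$ constraint matrix $A$ solves a sequence of systems with matrices $AD^2A^T$, in which only the diagonal matrix $D$ varies. A basis preconditioner replaces $A$ by a nonsingular submatrix $A_{\mathcal B}$. The factorization of $A_{\mathcal B}$ does not involve $D$, so it can be reused for as long as the basis remains good. The cost of the approach therefore depends on how often the basis must change.

Schork and Gondzio [14] show that for every $D$ a maximum volume basis bounds the condition number of the preconditioned matrix by
$$\kappa_0=1+m(n-m).$$
They maintain such a basis by column exchanges, and the solver in [15] is built on this idea. The total number of exchanges is not estimated in [14]. The volume argument of Knuth [10] gives an estimate, but it grows with the range over which the scaling factors move.

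For the simplex method the corresponding question has a classical answer. Fix the data and choose the sign of each inequality at random. Adler [1] and Haimovich [8] showed that a nonempty parametric simplex path then has a linear number of pivots on average. Dedieu, Malajovich and Shub [7] proved a linear bound of this kind for the total Euclidean curvature of the central path, which was refined in [6]. However, Euclidean curvature changes under a column scaling of the LP, whereas basis updates and primal-dual iterations do not.

The scaling invariant measure of iterations is the curvature integral of Sonnevend, Stoer and Zhao [16]. Monteiro and Tsuchiya [13] bound it in terms of a condition number of $A$. The layered method of [3] avoids condition numbers and needs $O(n^{1.5}\log n)$ iterations per pivot of a parametric simplex path.

This paper proves an analogue of the Adler–Haimovich theorem for the interior point method. Let $\nu=\min\{m,n-m\}$. We show that along the whole central path the row space of $AD$ turns through a total angle of at most $\pi\nu$ on average (Theorem 3.5). This holds for all real data, degenerate or not. The average is taken over the sign choices that are strictly primal and dual feasible. With the same average, and for points on the central path, we obtain the following bounds.

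* A simple randomized rule keeps the condition number at most $25\kappa_0$ and draws at most $8\pi\nu+2$ bases in expectation (Theorem 4.2).
* There exists a sequence of bases with condition number at most $400\nu^2\kappa_0$ and at most $2\pi\nu$ column exchanges in total (Theorem 4.4).
* With a fixed tolerance $\rho>1$, a $\rho$-maximum volume starting basis and short steps, the exchange algorithm of [14] makes $O(\nu\sqrt{\kappa_0})$ exchanges (Theorem 5.1).
* The Sonnevend curvature is at most $22\,n^{1/4}\nu$ (Theorem 6.2).

None of these bounds depends on the numerical values of the data or on the accuracy to which the LP is solved. Section 7 shows that the first two counts have optimal order and that averaging cannot be avoided.

The proof continues all central paths to complex values of the barrier parameter. The speed of rotation is controlled by the points at which the normal matrix becomes singular, and there are only $O(\nu)$ such points per path.

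We write $e$ for the vector of ones, $X=\operatorname{diag}(x)$, and $pq$ for the componentwise product of two vectors. The norms $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the two-norm, the Frobenius norm and the sum of the singular values. Transposition never includes complex conjugation.

## 2 Background

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. For $s\in\{-1,1\}^n$ let $\mathrm{LP}(s)$ be the pair
$$
\begin{aligned}
&\text{minimize } c^Tx &&\text{subject to } Ax=b,\quad sx\ge0,\\
&\text{maximize } b^Ty &&\text{subject to } A^Ty+z=c,\quad sz\ge0 .
\end{aligned}
$$
This is the standard form LP with data $(AS,b,Sc)$, written in signed variables. We call $s$ *admissible* if both problems are strictly feasible. The set $\mathcal S$ of admissible sign vectors is assumed to be nonempty.

An *average* is always the arithmetic mean over $\mathcal S$. Suppose the data are random, with a distribution that is invariant under $(A,b,c)\mapsto(AS,b,Sc)$. Then a bound on the average also bounds the expectation conditional on strict feasibility.

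For $s\in\mathcal S$ and $\mu>0$ the system
$$Ax=b,\qquad z-c\in\operatorname{range}(A^T),\qquad xz=\mu e \tag{1}$$
has exactly one solution with sign vector $s$ [18]. These solutions form the central path of $\mathrm{LP}(s)$. Conversely, every real solution with $\mu>0$ has an admissible sign vector. We put $t=\log\mu$ and denote derivatives with respect to $t$ by a prime.

At a central point the scaled constraint matrix of $\mathrm{LP}(s)$ is $AX/\sqrt\mu$. For a basis $\mathcal B$ with complement $\mathcal N$, the scaled tableau and the preconditioned normal matrix are
$$T=X_{\mathcal B}^{-1}A_{\mathcal B}^{-1}A_{\mathcal N}X_{\mathcal N},\qquad C=I+TT^T .$$
The condition number of $C$ is at most $\lambda_{\max}(C)=1+\|T\|_2^2\le1+\|T\|_F^2$. The basis has *$\rho$-maximum volume* if no entry of $T$ exceeds $\rho$ in magnitude [14].

**Definition 2.1.** *A $\kappa$-schedule is a partition of $(0,\infty)$ into consecutive intervals $J_0,\dots,J_K$, together with bases $\mathcal B_0,\dots,\mathcal B_K$, such that $\mathcal B_k$ gives $\lambda_{\max}(C)\le\kappa$ for all $\mu\in J_k$. Its number of exchanges is $\sum_{k=1}^K|\mathcal B_k\setminus\mathcal B_{k-1}|$.*

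By the exchange property of bases, $\mathcal B_k$ can be reached from $\mathcal B_{k-1}$ in $|\mathcal B_k\setminus\mathcal B_{k-1}|$ pivots.

## 3 Rotation of the Scaled Row Space

Along a central path let $L$ be the row space of $AX$. The orthogonal projector onto $L$ is
$$\Pi=XA^T(AX^2A^T)^{-1}AX. \tag{2}$$

**Definition 3.1.** *The speed of the path is $\omega=\|\Pi\Pi'\|_*$. The rotation of an interval is the integral of $\omega\,dt$ over it. The rotation of the whole path is denoted by $\ell$.*

Differentiating $\Pi^2=\Pi$ gives $\Pi'=\Pi\Pi'+\Pi'\Pi$ and $\Pi\Pi'\Pi=0$. A singular value decomposition of $\Pi\Pi'$ therefore yields
$$\Pi'=\sum_{i=1}^{\nu}\sigma_i\,(u_iv_i^T+v_iu_i^T),\qquad \omega=\sum_{i=1}^\nu\sigma_i, \tag{3}$$
with orthonormal vectors $u_i\in L$ and $v_i\in L^\perp$. Thus $L$ moves by turning each $u_i$ towards $v_i$ with angular speed $\sigma_i$.

System (1) keeps its form when $x$ and $z$ are interchanged and $A$ is replaced by a matrix whose rows are a basis of $\ker A$. This preserves $\mathcal S$. It replaces $\Pi$ by $I-\Pi$ and so preserves $\omega$. When estimating $\omega$ we may therefore assume that $m=\nu\le n/2$, and we do so in this section.

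We now study (1) over the complex numbers. Let $h(x)=\det(AX^2A^T)$, and call a solution *singular* if $h(x)=0$. At a nonsingular solution with $\mu\ne0$, formula (2) still defines $\Pi$. The implicit function theorem then gives a unique local holomorphic branch of solutions, and
$$\frac{dx}{d\mu}=\frac1\mu X(I-\Pi)e. \tag{4}$$
Part (i) of the next lemma is a known property of logarithmic barriers, see [6, 17].

**Lemma 3.2.** *The complex solutions of (1) have the following properties.*

*(i) For real $\mu\neq0$ all solutions are real and nonsingular.*

*(ii) The solutions are bounded when $\mu$ stays in a compact subset of $\mathbb C\setminus\{0\}$.*

*(iii) The set $\mathcal E$ of all $\mu\ne0$ with a singular solution is finite. For every other $\mu\neq0$ there are exactly $|\mathcal S|$ solutions.*

*(iv) There are constants $\alpha,k$ such that all solutions with $\mu\ne0$ satisfy $\|x\|_2\le\alpha(|\mu|^k+|\mu|^{-k})$.*

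*Proof.* (i) We have $\operatorname{Im}x\in\ker A$ and $\operatorname{Im}z\in\operatorname{range}(A^T)$. Hence
$$0=\sum_j\operatorname{Im}x_j\operatorname{Im}z_j=-\mu\sum_j(\operatorname{Im}x_j)^2/|x_j|^2 .$$
So $x$ is real. Its entries are nonzero, which gives $h(x)>0$.

(ii) Suppose that a sequence of solutions is unbounded while $\mu\to\mu^*\ne0$. Pass to a subsequence along which $\|(x,z)\|_2\to\infty$ and every $x_j$ converges in the Riemann sphere. Let $P$ be the set of indices with $x_j\to\infty$, and $Q$ the set with $z_j\to\infty$. These sets are disjoint and not both empty.

Coordinate projections of affine spaces are closed. Hence there are $x^*,z^*$ satisfying the linear conditions in (1), such that $x_j\to x_j^*$ for $j\notin P$ and $z_j\to z_j^*$ for $j\notin Q$. In particular $z^*_P=0$ and $x^*_Q=0$. In the identity
$$\sum_j(x_j-x_j^*)(z_j-z_j^*)=0$$
the terms with $j\in P\cup Q$ tend to $\mu^*$, and the others tend to zero. This is a contradiction.

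(iii) As the projection of an algebraic set, $\mathcal E$ is finite or cofinite. By (i) it is finite. By (ii), the projection of the solution set to the connected set $\mathbb C\setminus(\mathcal E\cup\{0\})$ is a proper local homeomorphism, hence a covering. Its degree can be read off at $\mu>0$.

(iv) For fixed $\mu\neq0$ the solutions form a compact affine algebraic set, which is finite. The set of all solutions with $\mu\ne0$ thus has dimension one. So each $x_j$ satisfies a nonzero polynomial equation with coefficients in $\mathbb C[\mu]$. This gives the bound near $0$ and $\infty$, and (ii) gives it elsewhere. □

For $\mu\notin\mathcal E\cup\{0\}$ let $\Delta(\mu)$ be the product of $h(x)$ over all solutions of (1).

**Lemma 3.3.** *$\Delta$ is a real polynomial of degree at most $2\nu|\mathcal S|$ without nonzero real roots.*

*Proof.* By Lemma 3.2, $\Delta$ extends holomorphically to $\mathbb C\setminus\{0\}$, is positive for real $\mu\neq0$, and is a Laurent polynomial. On a central path $x(\mu)-x(1)$ is orthogonal to $z(\mu)-z(1)$, so that
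$$x(\mu)^Tz(1)+x(1)^Tz(\mu)=n(1+\mu).$$
All summands on the left are positive, and therefore $\|x(\mu)\|_2=O(1+\mu)$. Because $h$ has degree $2m=2\nu$, we obtain $\Delta(\mu)=O((1+\mu)^{2\nu|\mathcal S|})$ for $\mu>0$. This excludes negative powers and bounds the degree. □

Let $\mathcal Z$ be the multiset of roots of $\Delta$ in the upper half-plane. Then
$$|\mathcal Z|\le\nu|\mathcal S|. \tag{5}$$

To relate these roots to the speed, consider the reflection $R=2\Pi-I$ at a nonsingular solution. Let $\wedge^mR$ be the matrix of its $m\times m$ minors, and put
$$\psi=\log\|\wedge^mR\|_2 .$$
This is the sum of the logarithms of the $m$ largest singular values of $R$. Since $R^2=I$, the product of all singular values is 1, and so $\psi\ge0$. At a real solution $R$ is orthogonal and $\psi=0$. Let $\Psi(\mu)$ be the sum of $\psi$ over all solutions of (1).

The next lemma compares $\Psi$ with a sum of Green's functions. This is the classical Bernstein–Walsh argument. The derivative bound that results has the form of the Bernstein inequalities for rational functions in [5].

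**Lemma 3.4.** *(i) If a central path is continued to $\mu=e^{t+i\eta}$, then $\psi=2\omega(t)\eta+O(\eta^2)$ as $\eta\downarrow0$.*

*(ii) For all $\mu\notin\mathcal E$ in the upper half-plane,*
$$\Psi(\mu)\le\sum_{\zeta\in\mathcal Z}\log\left|\frac{\mu-\bar\zeta}{\mu-\zeta}\right|. \tag{6}$$

*Proof.* (i) With $R$ and $R'$ evaluated at $t$, the continued matrix is $R(I+i\eta RR')+O(\eta^2)$. Since $RR'+R'R=0$, the real matrix $RR'$ is antisymmetric. By (3) its singular values are the numbers $2\sigma_i$, each taken twice, and zeros. So $iRR'$ is Hermitian with eigenvalues $\pm2\sigma_i$ and zeros. The $m$ largest singular values of the continued matrix are therefore $1+2\sigma_i\eta+O(\eta^2)$.

(ii) The matrix $-R$ is the Schur complement of the leading block in
$$\begin{bmatrix}AX^2A^T&2AX\\ XA^T&I\end{bmatrix}.$$
By Schur's determinant formula, $h(x)$ times a minor of $R$ is, up to sign, a minor of this block matrix. Hence the entries of $G(x)=h(x)\wedge^mR$ are polynomials in $x$.

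Write $\Delta(\mu)=\gamma\mu^a\prod_{\zeta\in\mathcal Z}(\mu-\zeta)(\mu-\bar\zeta)$. The left side of (6) minus the right side equals
$$F(\mu)=\sum_{x}\log\|G(x)\|_2-\log\Big|\gamma\mu^a\prod_{\zeta\in\mathcal Z}(\mu-\bar\zeta)^2\Big|,$$
where $x$ runs over the solutions of (1). The logarithm of the norm of a holomorphic matrix function is subharmonic, and the last term is harmonic in the upper half-plane. By Lemma 3.2(ii), $F$ is bounded above near $\mathcal E$. It therefore extends to a subharmonic function on the whole upper half-plane.

By Lemma 3.2(i), $F$ tends to zero at every nonzero real point. By Lemma 3.2(iv), it is at most a constant multiple of $1+\big|\log|\mu|\big|$. For $\varepsilon>0$ the function
$$F(\mu)-\varepsilon\operatorname{Re}\big[(-i\mu)^{1/2}+(-i\mu)^{-1/2}\big]$$
is thus subharmonic, has negative boundary values, and tends to $-\infty$ at $0$ and $\infty$. By the maximum principle it is nonpositive. Letting $\varepsilon\to0$ gives $F\le0$. □

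**Theorem 3.5.** *For all $A,b,c$ with $\mathcal S\neq\emptyset$, the average rotation of the central path satisfies*
$$\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\ell_s\le\pi\nu .$$

*Proof.* Put $\mu=e^{t+i\eta}$ in (6), divide by $2\eta$ and let $\eta\downarrow0$. By Lemma 3.4(i),
$$\sum_{s\in\mathcal S}\omega_s(t)\le\sum_{\zeta\in\mathcal Z}\frac{e^t\operatorname{Im}\zeta}{|e^t-\zeta|^2}.$$
The integral over $t\in\mathbb R$ of the term belonging to $\zeta$ is $\pi-\arg\zeta\le\pi$. Now use (5). □

## 4 Volume Sampled Basis Preconditioner

For a set $\mathcal B$ of $m$ indices let
$$w_{\mathcal B}=\det(A_{\mathcal B}X_{\mathcal B})\big/\sqrt{h(x)} .$$
These numbers are the maximal minors of an orthonormal basis of $L$. By the Cauchy–Binet formula their squares sum to one. The probabilities $w_{\mathcal B}^2$ form the *volume distribution* of $L$, which can be sampled in polynomial time [9].

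Let $L_i(\theta)$ arise from $L$ by turning $u_i$ towards $v_i$ through the angle $\theta$ while fixing $L\cap u_i^\perp$. By (3), every smooth function $f$ of an oriented subspace satisfies
$$\frac{d}{dt}f(L)=\sum_i\sigma_i\,\frac{d}{d\theta}f(L_i(\theta))\Big|_{\theta=0}. \tag{7}$$
The vector of minors of $L_i(\theta)$ is $w\cos\theta+w^{(i)}\sin\theta$ for a unit vector $w^{(i)}$. In particular $\|w'\|_2\le\omega$.

A volume sampled basis is known to have a small tableau in expectation [4]. The next lemma shows that this persists under a small rotation.

**Lemma 4.1.** *Let $J$ be an interval of rotation at most $\delta$, and draw $\mathcal B$ from the volume distribution at some $\mu_0\in J$. The probability that $1+\|T\|_F^2>\kappa$ somewhere on $J$ is at most*
$$4\delta^2+4(1+\delta)^2\kappa_0/\kappa .$$

*Proof.* Put $a_{\mathcal B}=|w_{\mathcal B}(\mu_0)|$ and $d_{\mathcal B}=\int_J|w'_{\mathcal B}|\,dt$. Then $\|a\|_2=1$, and $\|d\|_2\le\delta$ by Minkowski's inequality. The bases with $a_{\mathcal B}<2d_{\mathcal B}$ have total probability at most $4\delta^2$.

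Every other basis satisfies $|w_{\mathcal B}|\ge a_{\mathcal B}/2$ on $J$. By Cramer's rule it satisfies, throughout $J$,
$$1+\|T\|_F^2=\sum_{|\mathcal B'\setminus\mathcal B|\le1}\frac{w_{\mathcal B'}^2}{w_{\mathcal B}^2}\le\frac4{a_{\mathcal B}^2}\sum_{|\mathcal B'\setminus\mathcal B|\le1}(a_{\mathcal B'}+d_{\mathcal B'})^2 .$$
Each $m$-set $\mathcal B'$ occurs in this sum for at most $\kappa_0$ bases $\mathcal B$. The expectation of the right side is therefore at most $4\kappa_0(1+\delta)^2$. Markov's inequality completes the proof. □

Algorithm 1 is called once in each interior point iteration. It keeps the current basis until the tableau has grown too large. Each pass of its loop takes polynomially many arithmetic operations.

---

**Algorithm 1** resample

**Require:** a central point, and the basis $\mathcal B$ from the previous call if there is one

1. **while** $\mathcal B$ is undefined **or** $1+\|T\|_F^2>25\kappa_0$ **do**
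2. &emsp;draw $\mathcal B$ from the volume distribution at the current point
3. **end while**

---

**Theorem 4.2.** *Let Algorithm 1 be called at central points with parameters $\mu_0>\mu_1>\cdots$. Every call returns a basis with $\lambda_{\max}(C)\le25\kappa_0$. The expected number of draws over all calls is at most $8\ell+2$, which is at most $8\pi\nu+2$ on average.*

*Proof.* For a draw made at $\mu$, let $J$ consist of all $\tilde\mu\le\mu$ for which $[\tilde\mu,\mu]$ has rotation at most $1/4$. Call the draw successful if its basis satisfies $1+\|T\|_F^2\le25\kappa_0$ throughout $J$. By Lemma 4.1, each draw is successful with probability at least $1/2$, conditional on the past.

After a successful draw no further draw is made inside $J$. Hence there are at most $4\ell+1$ successful draws, and the expected number of all draws is at most twice this. The average follows from Theorem 3.5. □

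A new draw can replace many columns. To count single exchanges, consecutive draws must be made dependent. We use a theorem of Lyons [11, Theorem 6.2]: *if $L_0\subset L_1$ are subspaces of $\mathbb R^n$, then their volume distributions have a coupling $(\mathcal B_0,\mathcal B_1)$ with $\mathcal B_0\subset\mathcal B_1$ almost surely.* Lyons and Thom [12] derived related transport estimates from such couplings, with a fractional power of the normalized trace norm. We need a linear estimate.

**Lemma 4.3.** *The volume distributions at the ends of a compact interval of rotation $\delta$ have a coupling $(\mathcal B,\mathcal B')$ with $\mathbb E\,|\mathcal B'\setminus\mathcal B|\le\delta$.*

*Proof.* Let $g$ be a function on $m$-sets with $|g(\mathcal B)-g(\mathcal B')|\le|\mathcal B'\setminus\mathcal B|$. Let $f(L)$ be its expectation under the volume distribution of $L$. By Kantorovich–Rubinstein duality it suffices to show that $|f'|\le\omega$.

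Fix $i$. The subspaces $L_i(\theta)$ all contain $L\cap u_i^\perp$, which has dimension $m-1$. By Lyons' theorem, samples from any two of them can be coupled so that they contain a common set of $m-1$ indices. Hence $f(L_i(\theta))$ varies by at most 1 as $\theta$ ranges over $\mathbb R$.

On the other hand, $f(L_i(\theta))$ is a quadratic form in $(\cos\theta,\sin\theta)$. It can thus be written as $\alpha+\beta\cos(2\theta-\theta_0)$. We conclude that $2|\beta|\le1$, so the derivative with respect to $\theta$ is at most 1 in magnitude. Now (7) gives $|f'|\le\sum_i\sigma_i=\omega$. □

**Theorem 4.4.** *Every central path has a $400\nu^2\kappa_0$-schedule with at most $2\ell$ exchanges. On average these are at most $2\pi\nu$ exchanges.*

*Proof.* Let $\delta=1/(20\nu)$ and $\kappa=\kappa_0/\delta^2$. By Theorem 3.5, $\ell$ is finite. Partition $(0,\infty)$ into consecutive intervals $J_0,\dots,J_K$ of rotation at most $\delta$, where $K\le\ell/\delta$, and choose $\mu_k\in J_k$.

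Joining the couplings of Lemma 4.3 into a Markov chain gives bases $\mathcal B_k$ that are volume distributed at $\mu_k$ and satisfy
$$\mathbb E\sum_k|\mathcal B_k\setminus\mathcal B_{k-1}|\le\ell .$$
By Lemma 4.1, $\mathcal B_k$ violates $\lambda_{\max}(C)\le\kappa$ somewhere on $J_k$ with probability at most $9\delta^2<1$. In particular, some basis is valid on all of $J_k$. We substitute it for $\mathcal B_k$ whenever a violation occurs.

Any two bases are at most $\nu$ exchanges apart. The substitutions therefore add at most $K\cdot2\cdot9\delta^2\nu\le\ell$ exchanges in expectation. Some outcome is a $\kappa$-schedule with at most $2\ell$ exchanges. □

## 5 Maximum Volume Basis Preconditioner

The algorithm *maxvolume* of [14] pivots on entries of $T$ that exceed $\rho$ in magnitude until none is left. We analyse it with the volume potential of [10]. The rotation bounds how much this potential can grow between calls.

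**Theorem 5.1.** *Let $\rho>1$ and $\kappa=1+4\rho^2m(n-m)$. Start with a $\rho$-maximum volume basis at $\mu_0$, and call maxvolume at central points with parameters $\mu_0>\mu_1>\cdots$. Assume that on each interval $[\mu_{k+1},\mu_k]$ every scaling factor stays within a factor $\sqrt2$ of its value at $\mu_k$. Then the total number of exchanges is at most*
$$\frac{\nu\log\kappa+2\sqrt\kappa\,\ell}{2\log\rho}.$$
*For fixed $\rho$ this is $O(\nu\sqrt{\kappa_0})$ on average.*

*Proof.* Let $\Phi=\log\det C=-\log w_{\mathcal B}^2\ge0$. At most $\nu$ eigenvalues of $C$ differ from 1, so initially $\Phi\le\nu\log\kappa$. Each exchange decreases $\Phi$ by at least $2\log\rho$.

Between two calls the basis is fixed and the entries of $T$ are at most $2\rho$ in magnitude. Hence $\lambda_{\max}(C)\le\kappa$. Order the basic columns first, and put $W=[I\;\;T]$ and $E=[I\;\;0]^T$. Then $\Pi=W^TC^{-1}W$, which gives
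$$E^T\Pi E=C^{-1},\qquad CE^T\Pi=W=W\Pi .$$
Using $\Pi'=\Pi\Pi'+\Pi'\Pi$ we find
$$\Phi'=-\operatorname{tr}(CE^T\Pi'E)=-2\operatorname{tr}(W\,\Pi\Pi'E).$$
Therefore $|\Phi'|\le2\|W\|_2\,\omega\le2\sqrt\kappa\,\omega$. The total increase of $\Phi$ between calls is at most $2\sqrt\kappa\,\ell$, and the bound follows. □

## 6 Curvature of the Central Path

On a central path put $p=Z^{-1}z'$ and $q=X^{-1}x'$. The Sonnevend curvature [16] is
$$\mathcal I=\int_{-\infty}^{\infty}\|pq\|_2^{1/2}\,dt .$$
Consider the Mizuno–Todd–Ye predictor-corrector method with a neighbourhood of width $\beta$ on a fixed range of $\mu$. As $\beta\to0$, its number of iterations is asymptotic to $\beta^{-1/2}$ times the integral over that range [13].

We will bound the integrand by $n^{1/4}\sqrt\omega$. The range of integration is infinite, so Theorem 3.5 alone does not bound the integral of $\sqrt\omega$. We also need that $\omega$ decays exponentially away from a small number of points.

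**Lemma 6.1.** *The average of $\int_{\mathbb R}\sqrt{\omega}\,dt$ is at most $22\nu$.*

*Proof.* As in Section 3 assume that $m=\nu$. Try to continue the path of $s$ from $e^t$ along the arc $e^{t+i\eta}$, $0\le\eta\le\pi$, through nonsingular solutions. Call $t$ an *obstruction* for $s$ if this fails. We first count the obstructions.

If the continuation stops at $\zeta$, then by Lemma 3.2(ii) it stays bounded and all its limit points are singular. So $h(x)\to0$ as $\mu\to\zeta$. By (4), $\mu\,h(x)\,dx/d\mu$ is a polynomial in $x$. Hence the derivative of $h(x)^2$ along the arc is bounded, and
$$|h(x)|=O(|\mu-\zeta|^{1/2}).$$
Distinct paths continue to distinct solutions. If $k$ of them stop at $\zeta$, it follows that $\Delta$ vanishes there to order at least $k/2$. By (5), there are at most $2\nu|\mathcal S|$ pairs $(s,t)$ in which $t$ is an obstruction for $s$. Removing the obstructions cuts the $|\mathcal S|$ copies of $\mathbb R$ into at most $3\nu|\mathcal S|$ open intervals.

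Let $J$ be one of these intervals, belonging to the path $s$. The path extends holomorphically to a neighbourhood of $J+i[0,\pi]$ in the variable $t+i\eta$. On this set $\psi$ is continuous, nonnegative and subharmonic. It vanishes for $\eta=0$ and $\eta=\pi$. Put
$$g_s(t)=\int_0^\pi\psi(t+i\eta)\,d\eta .$$

Let $a<b$ lie in $J$. Consider the bounded harmonic function on the half-strip $t>a$, $0<\eta<\pi$, which equals $\psi$ on the vertical side and zero on the horizontal sides. It is nonnegative and has the form
$$\sum_{k\ge1}\gamma_ke^{-k(t-a)}\sin k\eta,\qquad|\gamma_k|\le\tfrac2\pi g_s(a).$$
The sum of this function and its counterpart for $t<b$ majorizes $\psi$ on the rectangle between $a$ and $b$. Differentiate at $\eta=0$ and use Lemma 3.4(i). Since $\sum_kke^{-k\tau}\le3e^{-\tau}$ for $\tau\ge1$, we obtain
$$\omega_s(t)\le g_s(a)e^{-(t-a)}+g_s(b)e^{-(b-t)}\qquad\text{for }a+1\le t\le b-1 .$$
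Consequently, if $b-a\ge2$,
$$\int_{a+1}^{b-1}\sqrt{\omega_s}\,dt\le2\sqrt{g_s(a)}+2\sqrt{g_s(b)}\le2+g_s(a)+g_s(b).$$

Take any compact subinterval of $J$. If it is longer than 4, choose $a$ in its first unit interval and $b$ in its last, at points where $g_s$ does not exceed its mean over that unit interval. The part outside $[a+1,b-1]$ has length at most 4, and there we use $\sqrt{\omega_s}\le(1+\omega_s)/2$. If the subinterval has length at most 4, we use this inequality on all of it. Exhausting $J$ gives
$$\int_J\sqrt{\omega_s}\,dt\le4+\frac12\int_J\omega_s\,dt+\int_Jg_s\,dt. \tag{8}$$

It remains to sum the last term. For all but finitely many $t$,
$$\sum_sg_s(t)=\int_0^\pi\Psi(e^{t+i\eta})\,d\eta .$$
Each summand in (6) is a Green's function of the strip $0<\eta<\pi$, and its Laplacian is $-2\pi$ times a unit point mass. The function $\eta(\pi-\eta)/2$ has Laplacian $-1$ and vanishes on the boundary. By Green's identity, the integral of the summand over the strip is $\pi\arg\zeta\,(\pi-\arg\zeta)\le\pi^3/4$.

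Summing (8) over all intervals and using (5) and Theorem 3.5 gives
$$\sum_{s\in\mathcal S}\int_{\mathbb R}\sqrt{\omega_s}\,dt\le\Big(12+\frac\pi2+\frac{\pi^3}4\Big)\nu|\mathcal S|\le22\,\nu|\mathcal S| .\qquad\square$$

**Theorem 6.2.** *For all $A,b,c$ with $\mathcal S\ne\emptyset$, the average Sonnevend curvature of the central path is at most $22\,n^{1/4}\nu$.*

*Proof.* Differentiating (1) gives $p+q=e$, $p\in L$ and $q\in L^\perp$. Hence $p=\Pi e$. Likewise $Z^{-1}z''=p'+p^2$ lies in $L$, and $X^{-1}x''=q'+q^2$ lies in $L^\perp$. Subtracting $p$ and $q$ respectively shows that
$$p'-pq\in L,\qquad -p'-pq\in L^\perp .$$
These two vectors are orthogonal, and so
$$\|pq\|_2=\|p'\|_2=\|\Pi'e\|_2\le\sqrt n\,\omega .$$
The claim follows from Lemma 6.1. □

## 7 Lower Bounds

The following two examples apply to every rule for choosing the basis. The first shows that the counts in Theorems 4.2 and 4.4 have the right order.

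**Proposition 7.1.** *For every $\kappa\ge1$ and every even $m$ there are data with $n=2m$ for which $\kappa$-schedules need at least $m/18$ changes of basis on average.*

*Proof.* For $\gamma>0$ consider the data
$$A=\begin{bmatrix}1&1&0&0\\1&-1&-1&1\end{bmatrix},\qquad b=\begin{pmatrix}2\\0\end{pmatrix},\qquad c=(0,0,\gamma,\gamma)^T .$$
Since $x_1+x_2=2$ and $z_3+z_4=2\gamma$, at most nine sign vectors are admissible. One of them is $s=e$, with central path $x=(1,1,\mu/\gamma,\mu/\gamma)$.

On this path the basis $\{1,2\}$ has a scaled tableau entry of magnitude $\mu/(2\gamma)$. Each of the four other bases has one of magnitude $2\gamma/\mu$. Hence no basis satisfies $\lambda_{\max}(C)\le\kappa$ at both ends of $[2\gamma/\sqrt\kappa,\,2\gamma\sqrt\kappa]$.

Take the direct sum of $m/2$ such blocks with $\gamma=(2\kappa)^i$, $i=1,\dots,m/2$, so that these intervals are disjoint. Admissible sign vectors, central paths and bases all decompose by blocks. Each block has positive signs with probability at least $1/9$, and it then forces a change of basis in its own interval. □

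The second example shows that no polynomial bound holds for an individual LP. Its recursion is that of Allamigeon, Benchimol, Gaubert and Joswig [2], up to scaling. We add constraints that turn each oscillation of the path into a change of basis.

**Proposition 7.2.** *For every $\kappa\ge1$ and $r\ge1$ there is a strictly primal and dual feasible LP with $n=13r+15$ variables on which every $\kappa$-schedule changes the basis at least $2^r$ times.*

*Proof.* Let $M=2^{r+2}n(n+1)\sqrt\kappa$. Minimize $v_0$ subject to $u_0\le1$, to $u_k,v_k\ge0$ for $0\le k\le r$, and to
$$
\begin{aligned}
&u_k\le u_{k-1},\quad u_k\le v_{k-1},\quad v_k\le M^{-2^{r-k}}(u_{k-1}+v_{k-1}) &&(1\le k\le r),\\
&u_r\pm\theta_i\ge0,\quad v_r\pm\theta_i\ge0 &&(1\le i\le2r+3).
\end{aligned}
$$
The $n$ slacks of these inequalities are the variables $x$ of a standard form LP with $n-m=4r+5$. It is strictly feasible and has optimal value zero. Its level sets are bounded, so the dual is strictly feasible as well.

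Given $\mu$, define a feasible point $\bar x$ by $\bar\theta=0$, $\bar u_0=1$, $\bar v_0=\mu$ and
$$\bar u_k=\min\{\bar u_{k-1},\bar v_{k-1}\},\qquad\bar v_k=M^{-2^{r-k}}\max\{\bar u_{k-1},\bar v_{k-1}\}.$$
At the central point we have $\bar x^Tz=\mu-c^Tx+n\mu\le(n+1)\mu$. This gives $x\ge\bar x/(n+1)$. We also have $v_0\le n\mu$, and induction gives $u_k\le n2^k\bar u_k$ and $v_k\le n2^k\bar v_k$. The slacks $u_r\pm\theta_i$ therefore lie between $\bar u_r/(n+1)$ and $n2^{r+1}\bar u_r$. The same holds with $v$ in place of $u$.

The numbers $\tau_k=\log_M(\bar v_k/\bar u_k)$ satisfy $\tau_k=|\tau_{k-1}|-2^{r-k}$. As $\tau_0=\log_M\mu$ runs through the $2^r+1$ even integers in $[-2^r,2^r]$, the value $\tau_r$ alternates between $1$ and $-1$.

Let $d\in\ker A$ be the change of the slacks caused by a unit change of $\theta_i$. Its only nonzero entries are $\pm1$, at the four slacks $u_r\pm\theta_i$ and $v_r\pm\theta_i$. Since $(X^{-1}d)_{\mathcal B}=-T(X^{-1}d)_{\mathcal N}$, a basis with $\lambda_{\max}(C)\le\kappa$ satisfies
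$$\|X^{-1}d\|_2^2\le\kappa\,\|(X^{-1}d)_{\mathcal N}\|_2^2 .$$
If $\tau_r=1$, both slacks $v_r\pm\theta_i$ exceed both slacks $u_r\pm\theta_i$ by a factor of at least $2\sqrt\kappa$. The inequality then forces one of $u_r\pm\theta_i$ to be nonbasic. If $\tau_r=-1$, it forces one of $v_r\pm\theta_i$ to be nonbasic.

A basis valid at two consecutive ones of the $2^r+1$ points would thus have at least $2(2r+3)>n-m$ nonbasic variables. This is impossible. □

## 8 Concluding Remarks

Maintaining a basis along the central path behaves like the parametric simplex method. It can take exponentially many pivots, but on average over the signs a linear number suffices, whatever the data. The schedules also serve for points near the path. If all scaling factors are within a factor $\gamma$ of their central values, then $\lambda_{\max}(C)$ grows by at most a factor $\gamma^4$. Like the results of Adler and Haimovich, our bounds do not include the cost of reaching the path, and they assume exact arithmetic.

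Two questions remain open. The coupling behind Theorem 4.4 comes from an existence theorem, and for the efficient rules we have proved only a linear number of bases or a quadratic number of exchanges. It is not known to us whether an efficient rule, perhaps maxvolume itself, attains a linear number of exchanges on average. We also do not know whether the order $n^{1/4}\nu$ in Theorem 6.2 is attained when $\nu$ is proportional to $n$.
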